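# Single-Server Private Linear Transformation with Individual Privacy: The Public Coefficients Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-server Private Linear Transformation with individual privacy, a user computes $L$ linear combinations of $D$ out of $K$ messages, and the query must not change the probability that any given message is used. Known protocols assume that the combination coefficients are random and unknown to the server. We ask what individual privacy costs when the coefficients are public, as they are for a plain sum.

Let $M=\min\{D,K-D\}$ and $T=M/\max\{L,\gcd(K,D)\}$. For every public maximum distance separable (MDS) matrix, we show that the reciprocal of the capacity is $K/M+(2+o(1))\log_2 T/\log_2\log_2 T$ in characteristic at least $T^2$, and $K/M+(1+o(1))\log_2\log_2 T$ in characteristic two. Every other characteristic lies between these two. The error terms vanish as $T\to\infty$, uniformly in all other parameters, and the converse covers non-linear protocols.

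## I. Introduction

Heidarzadeh, Esmati and Sprintson [1] studied single-server *Private Linear Transformation with individual privacy (IPLT)*. A user wants $L$ MDS coded combinations of $D$ of the server's $K$ messages. After seeing the query, the server must still consider each message to be involved with probability $D/K$. With $R=K \bmod D$ and $S=\gcd(K,D)$, the results of [1] place the reciprocal of the capacity between
$$\lfloor K/D\rfloor+\min\{1,R/L\}\quad\text{and}\quad \lfloor K/D\rfloor+R/\max\{L,S\}.\tag{1}$$

The privacy condition concerns only the identities of the messages. Nevertheless, the protocol of [1] needs the coefficients to be secret, because its interference alignment gives different candidate demands different coefficients. For example, when $K=3$, $D=2$ and $L=1$, it downloads two combinations. If the server knows that the user wants a sum, then $X_1+X_2$, $X_1+X_3$ and $X_2+X_3$ must all be recoverable. In odd characteristic, this means downloading the whole dataset.

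Sums, averages and standard transforms all have public coefficients. This leads to our question: *what is the capacity of IPLT when the server knows the transformation, and only the subset to which it is applied is private?*

Individual privacy originates in [2], and was considered for linear computation in [3]. Joint privacy is treated in [4], and later works treat several servers [5] and side information [6]. To our knowledge, the question above has not been considered.

Our answer involves the arithmetic of zero-one matrices. Håstad [7] and Alon and Vũ [8] used Hadamard matrices to force integers of size $n^{(1/2+o(1))n}$ in zero-one systems of order $n$, and [8] applies this to regular hypergraphs. Shah [9] and the recent preprint [10, Sec. 5] realize prescribed integers by binary matrices of small order. Lemma 9 below is in the spirit of these constructions. A private protocol must in addition realize a prescribed pair $(K,D)$ with nonnegative integer group sizes and nonnegative probabilities. In characteristic two, it must do so with exponentially smaller rank.

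### A. Main Contributions

We determine the excess of the optimal download over $K/\min\{D,K-D\}$, including its leading constant, in large characteristic and in characteristic two. The results hold for every public MDS matrix and need no divisibility assumption.

The converse starts from the counting argument of [1]. We remove a small set of coordinates and show that the remaining candidate supports have small real rank. Individual privacy then forces a large minor, which we bound by a weighted form of Hadamard's inequality. One step uses Karger's contraction argument [11], in the form for codes due to Khanna, Putterman and Sudan [12].

For achievability we introduce the *Unequal Partition-and-Code (UPC) protocol*. It splits the messages into groups of carefully chosen sizes, so that the demand's support is a union of groups.

### B. Notation

Random variables are bold-face, $[n]=\{1,\dots,n\}$, and logarithms are in base 2. The indicator vector of a set $W$ is $1_W$, and $u*v$ is the coordinate-wise product of two vectors. For a real function $v$ and a finite set $P$, we write $v(P)=\sum_{a\in P}v(a)$.

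## II. Problem Setup

### A. Models and Assumptions

Let $\mathbb F_q$ have characteristic $p$, and let $1\le L\le D<K$. The server stores independent, uniformly distributed row-vectors $X_1,\dots,X_K\in\mathbb F_q^N$, each of entropy $B=N\log q$.

Both parties know an $L\times K$ MDS matrix $V$ with columns $V_1,\dots,V_K$; that is, any $L$ columns are linearly independent. The user has a uniformly random $D$-subset $\mathbf W$ of $[K]$, independent of the messages. The *demand* is
$$Z^{[W]}=\sum_{i\in W}V_iX_i\in\mathbb F_q^{L\times N}.$$
Thus the secret random coefficient matrix of [1] is replaced by the columns of $V$ indexed by $W$.

### B. Privacy and Recoverability Conditions

The user generates a query $\mathbf Q$ from $\mathbf W$ and private randomness. The answer $\mathbf A$ is a function of the query and the messages. As in [1], we require *individual privacy*,
$$\Pr(i\in\mathbf W\mid \mathbf Q=Q)=D/K\quad\text{for all } i\in[K] \text{ and all possible } Q,$$
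and *recoverability*, $H(\mathbf Z^{[\mathbf W]}\mid\mathbf A,\mathbf Q,\mathbf W)=0$.

### C. Problem Statement

The *rate* of a protocol is $LB/H(\mathbf A)$. The *capacity* $C$ is the supremum of the rates of all protocols for the given $q,N,V,D$. Our goal is to determine $C$.

## III. Main Results

Define
$$M=\min\{D,K-D\},\qquad S=\gcd(K,D),\qquad T=\frac{M}{\max\{L,S\}}.$$
Each $o(1)$ in this section tends to zero as $T\to\infty$, uniformly in all other parameters. Theorems 1 and 2 are proved in Sections V and VI.

**Theorem 1.** *For every field and every public MDS matrix,*
$$\frac1C\ge\frac KM+(1-o(1))\log\log T.$$
*If $p\ge T^2$, then*
$$\frac1C\ge\frac KM+(2-o(1))\frac{\log T}{\log\log T}.$$

**Theorem 2.** *For every field and every public MDS matrix,*
$$\frac1C\le\frac KM+(2+o(1))\frac{\log T}{\log\log T}.$$
*If $p=2$, then*
$$\frac1C\le\frac KM+(1+o(1))\log\log T.$$

The two theorems combine as follows.

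**Corollary 1.** *The capacity of IPLT with public coefficients satisfies*
$$\frac1C-\frac KM=\begin{cases}(2+o(1))\dfrac{\log T}{\log\log T}, & p\ge T^2,\\[2ex] (1+o(1))\log\log T, & p=2.\end{cases}$$

**Remark 1.** Let $L=1$. With secret coefficients, the capacity is $1/2$ for $K=2D$ and $1/3$ for $K=2D+1$, by (1). With public coefficients, the first value is unchanged, but the second tends to zero over every field.

**Remark 2.** For $q=2$ and $L=1$ there is only one coefficient vector, so our model is exactly that of [1]. Corollary 1 therefore also determines the asymptotic capacity of the original problem over the binary field.

**Remark 3.** Under joint privacy, every $D$-subset must be a candidate support. Their indicator vectors span all differences of unit vectors, so Lemmas 1 and 2 below force a download of at least $K-1$ messages. Individual privacy thus keeps a large advantage when the coefficients are public.

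## IV. IPLT Protocols and Balanced Families

Following Shapley [13], call a family $\mathcal F$ of subsets of $[K]$ *balanced* if there are weights $x_W>0$, $W\in\mathcal F$, with $\sum_{W\ni i}x_W=1$ for every $i$. If all members have size $D$, the weights sum to $K/D$. Define
$$r(\mathcal F)=\dim\operatorname{span}\{1_W*(aV):W\in\mathcal F,\ a\in\mathbb F_q^L\}.$$

**Lemma 1.** *For every possible query $Q$, the supports of positive posterior probability form a balanced family $\mathcal F$, and $H(\mathbf A\mid\mathbf Q=Q)\ge r(\mathcal F)B$.*

*Proof:* By individual privacy, we may take $x_W=(K/D)\Pr(\mathbf W=W\mid\mathbf Q=Q)$. The messages are independent of $(\mathbf W,\mathbf Q)$. Hence the answer to $Q$, as a function of the messages, determines $Z^{[W]}$ for every $W\in\mathcal F$. These demands have joint entropy $r(\mathcal F)B$. ∎

The next lemma is the counting argument of [1, Sec. V], applied to arbitrary words.

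**Lemma 2.** *Let $u_1,\dots,u_n$ lie in the $\mathbb F_q$-span of $\{1_W:W\in\mathcal F\}$. If the support of $u_j$ has $N_j$ points outside the supports of $u_1,\dots,u_{j-1}$, then $r(\mathcal F)\ge\sum_j\min\{L,N_j\}$.*

*Proof:* On those $N_j$ points, the vectors $u_j*(aV)$ span a space of dimension $\min\{L,N_j\}$, because $V$ is MDS. All vectors $u_i*(aV)$ with $i<j$ vanish there. ∎

## V. Proof of Theorem 1

Replacing every member of a balanced family of $D$-sets by its complement gives a balanced family, and increases $r$ by at most $L$. By Lemma 1, there is therefore a balanced family $\mathcal F$ of $M$-sets with $r=r(\mathcal F)\le L(1/C+1)$. Let $f$ be the least positive integer such that
$$r\le L(K/M+f),$$
and put $m=2f+2$. It suffices to prove that $f\ge(1-o(1))\log\log T$, and that $f\ge(2-o(1))\log T/\log\log T$ when $p\ge T^2$.

If $M<16^mL$, then $m>\frac14\log T$ and both claims hold. We assume from now on that $M\ge16^mL$. Let $\mathscr C$ be the $\mathbb F_q$-span of the vectors $1_W$, and put $F=9\cdot4^mL$. Note that $M>(m+3)(F+L)$.

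We first remove the supports of the light words.

**Lemma 3.** *There is a set $E\subseteq[K]$ with $|E|\le8\cdot4^mL$ such that the following hold for $I=[K]\setminus E$.*

*(a) Every nonzero word of the restriction $\mathscr C_I$ has weight greater than $3|E|+2^mL$.*

*(b) There is a sequence of at most $K/M+f$ sets $W\cap I$, with $W\in\mathcal F$, that covers at least $K-F$ points, and in which each set contains a point outside its predecessors.*

*Proof:* Start with $E=\emptyset$. While some word of $\mathscr C$ has between $1$ and $3|E|+2^mL$ support points outside $E$, add these points to $E$. At termination, (a) holds.

Let $c=\sum_j\min\{L,N_j\}$, where $N_j$ is the number of points added in step $j$. A step with $N_j\ge L$ multiplies $|E|+2^mL$ by at most 4. By induction,
$$|E|+2^mL\le4^{c/L}(c+2^mL).\tag{2}$$
At any stage, we may append members of $\mathcal F$ to the chosen words until $[K]$ is covered. Lemma 2 gives $r\ge c+L(K-|E|)/M$, and hence
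$$c\le L(f+|E|/M).\tag{3}$$
Suppose that $c\le(f+1)L$ before a step. After it, $c\le(f+2)L$, so (2) gives $|E|\le8\cdot4^mL\le M$. Then (3) gives $c\le(f+1)L$ again. The bound on $|E|$ follows by induction.

For (b), start from the final set $E$ and repeatedly choose a member of $\mathcal F$ with at least $L$ uncovered points. Suppose that this stops after $n_0$ choices, with $z$ points uncovered. Covering those points as well, we obtain $r\ge Ln_0+z$ from Lemma 2. Thus $n_0\le K/M+f$. Since $Mn_0\ge K-|E|-z$, we also get $z(1-L/M)\le(f+1)L$. Hence $z\le mL$ and $|E|+z\le F$. ∎

Call the sets $W\cap I$ *traces*. We merge equal traces and add their weights. Every trace has size between $M-|E|$ and $M$. In a list of traces, a point is *private* if it lies in exactly one member.

**Lemma 4.** *Let $g\ge1$ be an integer, let $\mu=2g+2$, and suppose that $M>(\mu+3)(F+L)$. Consider a list of at most $K/M+g+1$ traces covering at least $K-F$ points. At most $\mu$ members have fewer than $L$ private points, and at most $3\mu$ members have at most $M/2$ private points.*

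*Proof:* Let $d_i$ be the number of members containing $i$. The sum of $d_i-1$ over the covered points is at most $(g+1)M+F$. Therefore
$$\sum_{i:\,d_i\ge2}d_i\le\mu M+2F.$$
A member of the first kind contributes at least $M-F-L$ to this sum, and $(\mu+1)(M-F-L)>\mu M+2F$. A member of the second kind contributes at least $M/2-F$. Since $F\le M/7$ and $\mu\ge4$, there are at most $3\mu$ of these. ∎

**Lemma 5.** *We have $\dim\mathscr C_I\le K/M+f$. If $p>m^{m/2}$, then the indicator vectors of the traces also have real rank at most $K/M+f$.*

*Proof:* Suppose that one of the assertions fails. The traces in Lemma 3(b) are independent over every field. Extend them to $n=\lfloor K/M\rfloor+f+1$ traces $W_1,\dots,W_n$ that are independent over $\mathbb F_q$ or over $\mathbb R$, respectively.

Since $nL>r$, there are $a_1,\dots,a_n\in\mathbb F_q^L$, not all zero, with $\sum_j1_{W_j}*(a_jV)=0$. If $W_j$ has at least $L$ private points, the MDS property gives $a_j=0$. By Lemma 4, the set $J=\{j:a_j\ne0\}$ has size at most $m$.

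Partition $I$ into at most $2^m$ cells according to membership in the sets $W_j$, $j\in J$. For a cell with at least $L$ points, the MDS property shows that the $a_j$ of the sets containing that cell sum to zero. Choose a coordinate $l$ in which some $a_j$ is nonzero. The word $\sum_{j\in J}a_{j,l}1_{W_j}$ has weight less than $2^mL$, so it is zero by Lemma 3(a).

The traces indexed by $J$ are thus dependent over $\mathbb F_q$, which proves the first assertion. In the real case, these traces have a nonzero maximal minor. By Hadamard's inequality its absolute value is at most $m^{m/2}<p$, which is again a contradiction. ∎

In small characteristic, the real rank can be larger. We bound it by counting traces.

**Lemma 6.** *In every characteristic, the traces have real rank at most $K/M+4(3m)^32^{f+2}$.*

*Proof:* Choose a basis of $\mathscr C_I$ consisting of traces. It covers $I$. Call a basis member *large* if it has more than $M/2$ private points. By Lemmas 4 and 5, the other members span a space $\mathscr U$ of dimension at most $d=3m$.

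In the expansion of a trace, a large member $W_j$ has coefficient 1 if the trace contains the private points of $W_j$, and coefficient 0 otherwise. A trace has at most $M$ points, so at most one of these coefficients is 1. The traces therefore split into those lying in $\mathscr U$, and one *class* inside $1_{W_j}+\mathscr U$ for each large $W_j$. Considering a private point shows that each class has total weight 1. In particular, there are at most $K/M$ classes.

*Few classes contain more than one trace.* For such a class $j$, let $\mathscr U_j\subseteq\mathscr U$ be the span of the differences of its members, and let $Y_j$ be the support of $\mathscr U_j$. Fix a member $W$. At most $d$ differences $1_{W'}-1_W$ span $\mathscr U_j$, so some member $W'$ has $|W\triangle W'|\ge|Y_j|/d$. The sizes of $W$ and $W'$ differ by at most $|E|$, which is less than $|W\triangle W'|/3$ by Lemma 3(a). Hence
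$$|W\cap Y_j|\ge|W\setminus W'|\ge|Y_j|/(3d).\tag{4}$$

Order these classes by nondecreasing $|Y_j|$, and group them by the partial sum $\sum_{i\le j}\mathscr U_i$. There are at most $d$ groups. Let $Y$ be the support of the partial sum of one group. For every $j$ in that group, $Y$ is a union of at most $d$ sets $Y_i$ with $i\le j$, so $|Y|\le d|Y_j|$.

By (4), each class in the group contributes at least $|Y|/(3d^2)$ to the sum $\sum_Wx_W|W\cap Y|=|Y|$. A group therefore has at most $3d^2$ classes. Consequently, the traces that do not form singleton classes span a code $\mathscr C'$ of dimension $n'\le3d^3+d\le4d^3$.

*The code $\mathscr C'$ contains few traces.* Let a $j$-dimensional subcode of $\mathscr C_I$ have support $Y$. The restriction of $\mathscr C_I$ to $I\setminus Y$ has dimension at most $K/M+f-j$. Its dimension is also at least $|I\setminus Y|/M$, since a basis of restricted traces covers $I\setminus Y$. Thus $|Y|\ge(j-f-1)M$.

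We now contract at random, as in [11], [12], starting from $\mathscr C'$. While the current subcode has dimension $j>f+2$, choose a uniform point of its support and keep only the words that vanish there. A trace in the current subcode survives with probability at least $1-1/(j-f-1)$. The product of these bounds telescopes, so each trace in $\mathscr C'$ survives to the end with probability at least $1/n'$.

The final subcode contains at most $2^{f+2}$ zero-one vectors. Hence $\mathscr C'$ contains at most $n'2^{f+2}$ traces. Adding the singleton classes proves the lemma. ∎

**Lemma 7.** *Suppose that the traces have real rank at most $K/M+g$ for an integer $g\ge1$, and let $\mu=2g+2$. Then*
$$T\le10(\mu+3)\,4^m\,(4\mu)^{\mu/4}.$$

*Proof:* We may assume that $M>(\mu+3)(F+L)$, since otherwise the claim follows from $T\le M/L$.

Apply Carathéodory's theorem for cones to the vectors $(1_W,1)$, where $W$ ranges over the traces. We obtain at most $K/M+g+1$ traces $W_j$ with weights $0<x_j\le1$. These weights sum to $K/M$ and give every point of $I$ total weight 1.

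A trace of weight 1 is disjoint from all the others; delete all such traces. The remaining ones have no private points, so by Lemma 4 there are at most $\mu$ of them. If none remain, then $M\mid K$ and $T\le1$. Otherwise, let $\Phi$ be their incidence matrix, with one column for each point that they cover. Then
$$x^{\top}\Phi=\mathbf 1^{\top},\qquad\sum_jx_j\equiv K/M\pmod 1,\qquad\sum_j(1-x_j)\le\mu/2.$$

Multiply row $j$ by $(x_j+1/\mu)^{1/2}$. Every column then has squared norm at most 2. By convexity, $x+1/\mu\ge\mu^{x-1}$ on $[0,1]$. Hadamard's inequality therefore bounds every minor of $\Phi$ in absolute value by
$$\Delta=2^{\mu/2}\mu^{\mu/4}=(4\mu)^{\mu/4}.$$

We consider two cases.

(i) The system $\Phi y=\mathbf 1$ is solvable. Cramer's rule gives a solution with a common denominator at most $\Delta$. Now $\sum_jx_j=x^{\top}\Phi y=\sum_iy_i$, and the reduced denominator of $K/M$ is $M/S$. Thus $T\le M/S\le\Delta$.

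(ii) The system is not solvable. The left kernel of $\Phi$ is spanned by integer vectors whose entries are zero or signed minors. One such vector $c$ has $\sum_jc_j\ne0$. Since $\sum_jc_j|W_j|=0$,
$$M\le\Big|\sum_jc_j(M-|W_j|)\Big|\le\mu\Delta|E|.$$
Thus $T\le M/L\le8\mu4^m\Delta$. ∎

We can now finish the proof. Lemmas 6 and 7 give $\log T=O(f^42^f)$, so $f\ge(1-o(1))\log\log T$.

Suppose next that $p\ge T^2$. If $p\le m^{m/2}$, then $T\le m^{m/4}$. Otherwise, Lemma 5 allows us to apply Lemma 7 with $g=f$. In both cases,
$$\log T\le\tfrac m4\log m+O(m).$$
Since $m=2f+2$, we obtain $f\ge(2-o(1))\log T/\log\log T$. ∎

## VI. Proof of Theorem 2

A *partition* of an integer $k$ is a finite set $\Omega$ of parts with nonnegative integer sizes $w$, such that $w(\Omega)=k$. A *$d$-sampler* is a random set of parts whose total size is always $d$, and which contains each part with probability $d/k$.

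**Proposition 1.** *Let $k$ be large and let $d$ be an integer with $0.33k\le d\le0.5k$. For each of the following two requirements, there is a partition of $k$ with a $d$-sampler and a $(d+1)$-sampler that meets it:*

*(i) the number of parts is at most $(2+o(1))\log k/\log\log k$;*

*(ii) the outcomes of the two samplers span an $\mathbb F_2$-space of dimension at most $(1+o(1))\log\log k$.*

*Here $o(1)\to0$ as $k\to\infty$, uniformly in $d$.*

We first describe the protocol, and then prove the proposition.

### A. The UPC Protocol

Write $K=aM+K_0$ with $2M\le K_0<3M$, and let $\rho=M/K_0$. Split $[K]$ into $a$ blocks of size $M$ and a last block of size $K_0$. We define a random $M$-subset of the last block as follows.

- If $S\ge L$, use Proposition 1 with $k=K_0/S$ and $d=M/S$. Represent a part of size $w$ by a group of $Sw$ points, and run the $d$-sampler. Put $E=\emptyset$.
- If $L>S$, use Proposition 1 with $k=\lfloor K_0/L\rfloor-3$ and $d=\lfloor\rho k\rfloor$. Represent a part of size $w$ by $Lw$ points. The remaining points form a set $E$ with $3L\le|E|<4L$. Choose $d'\in\{d,d+1\}$ at random with mean $\rho k$, run the $d'$-sampler, and add a uniform subset of $E$ of size $M-Ld'$. This size has mean $\rho|E|$ and differs from its mean by at most $L$, so it lies in $[0,|E|]$.

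In both cases, each point of the last block is chosen with probability $\rho$, and $2T-4\le k\le3T$.

Take this random set with probability $K_0/K$, and each of the other blocks with probability $M/K$. If $M\ne D$, pass to the complement in $[K]$. The result is a random $D$-set $\mathbf W_0$ that contains each point with probability $D/K$. Let $\mathscr C_0$ be the $\mathbb F_q$-span of the possible vectors $1_{\mathbf W_0\setminus E}$.

**Step 1:** The user draws $W_0$, and sends a uniformly random permutation $\pi$ of $[K]$ subject to $\pi(W)=W_0$.

**Step 2:** The server returns $\sum_iu_{\pi(i)}V_iX_i$ for each $u$ in a fixed basis of $\mathscr C_0$. It also returns every $X_i$ with $\pi(i)\in E$.

**Step 3:** The user expands $1_{W_0\setminus E}$ in this basis and takes the same combination of the answers. Adding the terms $V_iX_i$ with $\pi(i)\in W_0\cap E$ gives $Z^{[W]}$.

To check privacy, note that
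$$\Pr(\mathbf W_0=W_0,\ \boldsymbol\pi=\pi)=\frac{\Pr(\mathbf W_0=W_0)}{\binom KD\,D!\,(K-D)!}=\frac{\Pr(\mathbf W_0=W_0)}{K!}.$$
So $\boldsymbol\pi$ is independent of $\mathbf W_0$, and
$$\Pr(i\in\mathbf W\mid\boldsymbol\pi=\pi)=\Pr(\pi(i)\in\mathbf W_0)=D/K.$$

Let $n$ be the bound in Proposition 1(i), or the bound in (ii) when $p=2$. Then $\dim\mathscr C_0\le a+n+1$, so $H(\mathbf A)\le L(a+n+5)B$. Since $a\le K/M$, Theorem 2 follows from Proposition 1.

### B. From Linkages to Samplers

We first build a sampler whose probabilities are nearly right, and then correct it by exchanging sets of equal size.

Let $u_1,u_2,\dots$ be at most five nonnegative integers with maximum $u^*\ge1$. A *$\kappa$-linkage* for them consists of:

- finitely many *pieces* with nonnegative integer sizes $w$, each placed on the *left* or on the *right*;
- distinguished pieces $\tau_i$ of sizes $u_i$, called *terminals*;
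- a list of *trades* $P\sim P'$, where $P$ is a set of left pieces, $P'$ is a set of right pieces, and $w(P)=w(P')$.

We require two properties.

**(L1)** The total size of the pieces is at most $\kappa u^*$.

**(L2)** If a real function $v$ on the pieces satisfies $|v(P)-v(P')|\le\delta$ for every trade, then there is a real $\lambda$ with $|v(\tau_i)-\lambda u_i|\le\kappa\delta$ for every $i$.

The *rank* of the linkage is the $\mathbb F_2$-rank of the vectors $1_{P\cup P'}$.

**Lemma 8.** *Let $2\le\kappa=O(\log^2k)$, and let $k,d$ be as in Proposition 1. Suppose that any four integers in $[0,k]$, not all zero, have a $\kappa$-linkage with at most $n$ pieces. Then some partition of $k$ into at most $n+O(\log\kappa)$ parts has both a $d$-sampler and a $(d+1)$-sampler. If the linkages instead have rank at most $n$, then such samplers exist with outcomes spanning an $\mathbb F_2$-space of dimension at most $n+O(\log\kappa)$.*

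*Proof:* Put $\eta=31^{-2}$. Let $h$ be least with $2^h>24\kappa/\eta$, and let $b=30(2^{2h+1}-1)$. Since $k$ is large, $k\ge2b^2$.

*Four base sizes.* Write $k=bU+(b+1)U_4$ with $U_4=k\bmod b$, so that $U\ge b$. Put $e_4=\lfloor(b+1)d/k\rfloor$, and divide with remainder:
$$d-e_4U_4=eU+U_2,\qquad0\le U_2<U.$$
Set $U_3=1$, $U_1=U-U_2-1$, and $(b_1,b_2,b_3,b_4)=(b,b,b,b+1)$.

Fix $d'\in\{d,d+1\}$. Put $\theta=d'/k$ and $(e_1,e_2,e_3)=(e,\,e+1,\,e+d'-d)$. Then
$$\sum_ib_iU_i=k,\qquad\sum_ie_iU_i=d',\qquad|e_i-\theta b_i|\le3.$$
The inequality holds because $(d-e_4U_4)/U$ lies in $[bd/k,\ bd/k+1)$.

*An approximate sampler.* For $i\in[4]$ and $0\le j\le2h$, create a *pool* of $n_{ij}$ *units*, each of size $2^jU_i$. Here $n_{ij}=30$, except that $n_{4,0}=31$. The total size of the units is $k$.

Let $\epsilon_i=2^{-h}(e_i-\theta b_i)$. Put $\bar c_{ij}=\theta n_{ij}$ for $j\ne h$, and $\bar c_{ih}=30\theta+\epsilon_i$. Round each number $\sum_{l\ge j}2^{l-j}\bar c_{il}$ up or down at random, without bias, to an integer $\mathbf t_{ij}$. Note that $\mathbf t_{i0}=e_i$ and $\mathbf t_{i,2h+1}=0$.

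The integers $\mathbf c_{ij}=\mathbf t_{ij}-2\mathbf t_{i,j+1}$ have means $\bar c_{ij}$ and satisfy $\sum_j2^j\mathbf c_{ij}=e_i$. They differ from their means by less than 3, so they lie between 5 and 20.

Given these counts, choose $\mathbf c_{ij}$ units uniformly from each pool, independently across pools. The resulting set $\mathbf R$ has size exactly $d'$. It contains each unit with probability $\theta$, except that a unit of pool $(i,h)$ has probability $\theta+\epsilon_i/30$. For any two units, the probability that the first is chosen and the second is not is at least $\eta$.

*Inserting the linkage.* Take a linkage for the numbers $u_i=2^hU_i$. The largest units have size $2^hu^*\ge\kappa u^*$. By (L1), we can cut one of them into the left pieces and a remainder, and a second one into the right pieces and a remainder. Together with the uncut units, these form a partition $\Omega$ that does not depend on $d'$.

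Besides the trades of the linkage, allow $\tau_i$ to be exchanged with any unit of pool $(i,h)$. Let $\mathcal R$ consist of the outcomes of $\mathbf R$, and all sets obtained from an outcome by one exchange. Every member of $\mathcal R$ has size $d'$. Each exchange can be applied to $\mathbf R$, in either given direction, with probability at least $\eta$.

There are $O(h)=O(\log\kappa)$ units. Over $\mathbb F_2$, all members of $\mathcal R$ lie in the span of the units, the trades and the four terminals. This gives both claimed bounds, provided that $\theta\mathbf 1$ lies in the convex hull of $\{1_R:R\in\mathcal R\}$.

*Exactness.* Suppose that it does not. By separation, there is a function $v$ on $\Omega$ such that
$$\psi(R)=\theta v(\Omega)-v(R)>0\quad\text{for all }R\in\mathcal R.$$
Let $\gamma=\mathbb E\,\psi(\mathbf R)>0$. Whenever an exchange can replace $P$ by $P'$ in $\mathbf R$, we have $v(P')-v(P)<\psi(\mathbf R)$. Hence every exchange satisfies $|v(P)-v(P')|\le\gamma/\eta$.

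Subtracting a multiple of $w$ from $v$ changes neither $\psi$ nor these differences. By (L2), we may therefore assume that $|v|\le(\kappa+1)\gamma/\eta$ on every unit of the pools $(i,h)$. All other parts lie in $\mathbf R$ with probability exactly $\theta$. Thus
$$\gamma\le\sum_{i=1}^4|\epsilon_i|\,\frac{(\kappa+1)\gamma}{\eta}\le\frac{24\kappa}{2^h\eta}\,\gamma<\gamma,$$
a contradiction. ∎

### C. Case (i): A Linkage with Few Pieces

**Lemma 9.** *Any five or fewer integers in $[0,k]$, not all zero, have an $O(\log^2k)$-linkage with at most $(2+o(1))\log k/\log\log k$ pieces, and with all terminals on the right.*

*Proof:* Let $s\ge7$ be the least prime with $s\equiv3\pmod4$ and $\beta^{s-1}>k$, where $\beta=(s+1)/4$. Consecutive primes in this residue class have ratio tending to 1, so $s=(1+o(1))\log k/\log\log k$.

Let $\Gamma$ be the $s\times s$ zero-one matrix with $\Gamma_{aj}=1$ exactly when $a-j$ is a nonzero square modulo $s$. By Paley's construction [14], each column has $2\beta-1$ ones, and two distinct columns share $\beta-1$ ones.

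*Powers of $\beta$.* Let $\ell\le s-1$ be the number of base-$\beta$ digits of $u^*$. On the left, place pieces $x_1,\dots,x_\ell$ with $w(x_j)=\beta^{j-1}$, and a piece $z$ of size $(\beta-1)\sum_jw(x_j)$. On the right, place pieces $y_1,\dots,y_s$ with $w(y_a)=\sum_{j\le\ell}\Gamma_{aj}w(x_j)$.

The set $Y_j=\{y_a:\Gamma_{aj}=1\}$ has size $\beta w(x_j)+w(z)$ for $j\le\ell$, and $Y_s$ has size $w(z)$. We may therefore use the trades
$$\{x_j:\Gamma_{aj}=1\}\sim\{y_a\},\qquad\{z,x_{j+1}\}\sim Y_j\ \ (j<\ell),\qquad\{z\}\sim Y_s.$$

Let $v$ be as in (L2). The first family of trades gives $|v(Y_j)-v(Y_s)-\beta v(x_j)|\le s\delta$. The others then give
$$|v(x_{j+1})-\beta v(x_j)|\le(s+2)\delta.$$
Subtract a multiple of $w$ so that $v(x_\ell)=0$. Downward induction yields $|v(x_j)|\le(s+2)\delta/(\beta-1)\le9\delta$ for all $j$.

*Terminals.* For each given number $u=\sum_jd_j\beta^{j-1}$, with digits $0\le d_j<\beta$, proceed as follows. For $0\le l<\lceil\log\beta\rceil$, add a right piece $t_l$ and left pieces $t_l',t_l''$, all of size $\sum_j\lfloor d_j/2^l\rfloor\beta^{j-1}$. Add the trades $\{t_l'\}\sim\{t_l\}$, $\{t_l''\}\sim\{t_l\}$, and
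$$\{t_{l+1}',t_{l+1}''\}\cup\{x_j:\lfloor d_j/2^l\rfloor\text{ is odd}\}\sim\{t_l\},$$
omitting the first two pieces for the largest $l$. The terminal is $t_0$.

These trades give $|v(t_l)|\le2|v(t_{l+1})|+(9s+3)\delta$, with the first term absent for the largest $l$. Hence $|v(t_0)|=O(s^2\delta)$, which proves (L2). The total size is $O(su^*)$, and there are at most $2s+O(\log s)$ pieces. ∎

Lemmas 8 and 9 prove Proposition 1(i).

### D. Case (ii): A Linkage of Small Binary Rank

We now store the intermediate numbers as Fourier coefficients of the piece sizes. This allows exponentially many trades within a space of small dimension.

**Lemma 10.** *Any four integers in $[0,k]$, not all zero, have an $O((\log\log k)^2)$-linkage of rank at most $(1+o(1))\log\log k$.*

*Proof:* Let $t\ge2$ be least with $(2^t-1)^{t-1}\ge\log k+2$. Then $t^2=(1+o(1))\log\log k$. Put $G=2^{t(t-1)-1}$.

For numbers in $[0,G]$, Lemma 9 gives an $O(t^4)$-linkage with $O(t^2/\log t)$ pieces. This settles the case $u^*<G$.

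Otherwise, write $u_i=Ga_i+r_i$ with $0\le r_i<G$. Start with the linkage of Lemma 9 for $G,r_1,\dots,r_4$, and call its terminals $\tau_0',\dots,\tau_4'$. Add left pieces $\tau_1,\dots,\tau_4$ of sizes $u_1,\dots,u_4$. These will be the terminals of the new linkage.

*The numbers to be stored.* Let $\ell$ be the number of binary digits of $\max_ia_i$. For $0\le j\le\ell$, put $z_{0j}=2^j$. For $i\in[4]$, put $z_{i\ell}=a_i$ and $z_{ij}=2z_{i,j+1}\bmod2^j$ for $j<\ell$. Then $z_{ij}<2^j$, $z_{i0}=0$, and
$$2z_{i,j+1}=z_{ij}+b_{ij}z_{0j}\quad\text{with }b_{ij}\in\{0,1,2,3\}.$$

*A path of lines.* In the grid $(\mathbb F_2^t\setminus\{0\})^t$, a *line in direction $e$* is obtained by fixing all coordinates except the $e$th. We claim that there are distinct lines $\Lambda_0,\dots,\Lambda_\ell$ such that consecutive lines meet.

List the $(2^t-1)^{t-1}$ lines in direction 1 in Gray code order. Two consecutive ones have fixed coordinates $\alpha$ and $\alpha'$ that differ in a single position $e$. Between them, insert the line in direction $e$ through the points $(\alpha_e,\alpha)$ and $(\alpha_e,\alpha')$. This line determines $\alpha$, so the inserted lines are distinct. As $\ell+1\le\log k+2$, the claim follows.

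Write $z_i(\Lambda_j)=z_{ij}$, and $z_i(\Lambda)=0$ for every other line.

*The pieces.* Let $H_e=\{c\in(\mathbb F_2^t)^t:c_e=0\}$. A line $\Lambda$ in direction $e$ defines a nonzero linear functional $\Lambda(c)=\langle\alpha,c\rangle$ on $H_e$, where $\alpha$ is any point of $\Lambda$. Distinct lines in that direction define distinct functionals.

For each $i\in\{0,\dots,4\}$ and $e\in[t]$, create six identical *arrays* of type $(i,e)$, three on each side. Such an array has a piece for every $c\in H_e$, of size
$$\sum_{\Lambda\text{ in direction }e,\ \Lambda(c)=1}z_i(\Lambda).$$

A line $\Lambda$ in direction $e$ splits this array into the halves $Y^+=\{c:\Lambda(c)=1\}$ and $Y^-=\{c:\Lambda(c)=0\}$. By orthogonality of characters,
$$w(Y^+)-w(Y^-)=Gz_i(\Lambda).\tag{5}$$
The arrays have total size $6G\sum_{i,j}z_{ij}=O(G2^\ell)=O(u^*)$. Hence (L1) holds with $\kappa=O(t^4)$.

*The trades.* For a function $v$ on the pieces, let $\phi_{ij}$ be the average of $v(Y^+)-v(Y^-)$ over the six arrays of type $(i,e)$, split by $\Lambda_j$, where $e$ is the direction of $\Lambda_j$. By (5), the following expressions vanish when $v=w$, for $i\in[4]$ and $0\le j<\ell$:
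$$\begin{gathered}\phi_{0,j+1}-2\phi_{0j},\qquad2\phi_{i,j+1}-\phi_{ij}-b_{ij}\phi_{0j},\qquad\phi_{i0},\\ \phi_{00}-v(\tau_0'),\qquad v(\tau_i)-\phi_{i\ell}-v(\tau_i').\end{gathered}\tag{6}$$

First add one trade between the union of the left arrays and the union of the right arrays. Let $\Delta_v$ be the difference of $v$ across this trade.

Next, fix an expression in (6). The lines in it have a common point $\alpha$. Split every array by the line through $\alpha$ in the array's direction. Let $n_{ie}\in\{-3,\dots,3\}$ be the coefficient that the expression assigns to type $(i,e)$, with $n_{ie}=0$ if that type does not occur.

Give each array a sign $\sigma$, so that the six signs of type $(i,e)$ sum to $2n_{ie}$. Let $P$ consist of the halves $Y^{\sigma}$ of the left arrays, and let $P'$ consist of the halves $Y^{-\sigma}$ of the right arrays. Add to $P$ or $P'$, according to its side, each of the pieces $\tau_i,\tau_i'$ that occurs in the expression.

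The arrays contribute
$$\tfrac12\Delta_v+\tfrac12\sum_{\text{arrays}}\sigma\,\big(v(Y^+)-v(Y^-)\big)$$
to $v(P)-v(P')$. By (5), it follows that $w(P)=w(P')$. We include the trade $P\sim P'$ for every admissible choice of signs. The average of $v(P)-v(P')$ over these choices equals the chosen expression plus $\Delta_v/2$.

*Property (L2).* If $v$ violates every trade by at most $\delta$, then every expression in (6) has absolute value at most $2\delta$. Subtract a multiple of $w$ so that $\phi_{0\ell}=0$. Downward induction gives $|\phi_{0j}|\le2\delta$. Upward induction then gives $|\phi_{ij}|\le8\delta$ for $i\in[4]$. Also $|v(\tau_0')|\le4\delta$.

Since $r_i<G$, property (L2) of the small linkage now gives $|v(\tau_i')|=O(t^4\delta)$. The last expression in (6) yields $|v(\tau_i)|=O(t^4\delta)$.

*The rank.* On the arrays, the indicator vector of every trade is $c\mapsto\langle\alpha,c\rangle$ for a single $\alpha\in(\mathbb F_2^t)^t$, plus a constant on each array. There are $30t$ arrays and $O(t^2/\log t)$ other pieces. The rank is therefore at most
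$$t^2+30t+O(t^2/\log t)=(1+o(1))\log\log k.\qquad∎$$

Lemmas 8 and 10 prove Proposition 1(ii), because here $\log\kappa=O(\log\log\log k)$. This completes the proof of Theorem 2. ∎

**Remark 4.** Let $\nu(K,D)$ be the least number of members of a balanced family of $D$-subsets of $[K]$. Take $L=1$, and take $p$ so large that ranks of zero-one matrices with $K$ columns equal their real ranks. Lemma 1 and Carathéodory's theorem give $1/C\ge\nu(K,D)$. Conversely, the user can run Step 1 with $\mathbf W_0$ drawn from a smallest balanced family, and request one evaluation per member. Hence $1/C=\nu(K,D)$, and
$$\nu(K,D)=\frac KM+(2+o(1))\frac{\log(M/S)}{\log\log(M/S)}\qquad\text{as }M/S\to\infty.$$
This protocol does not use linearity. Thus $\nu(K,D)$ evaluations suffice to compute *any* public function of $D$ messages with individual privacy, and the plain sum already requires that many.

## VII. Conclusion and Future Work

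We studied IPLT when the server knows the transformation. The normalized download exceeds $K/M$ by a term that depends on the arithmetic of $K$ and $D$ and on the characteristic. We determined this term asymptotically in its two extreme cases, which differ exponentially.

Two problems remain open.

1. For odd $p<T^2$, Theorems 1 and 2 do not match. The order of the excess is unknown even for $p=3$.
2. Our results are asymptotic in $T$. An exact description for bounded $T$, including any dependence on the matrix $V$, would be of interest.

## Appendix: Illustrative Examples

**Example 1.** Let $K=5$, $D=2$ and $L=1$, and let the demand be a sum. A balanced family is a graph on five vertices with no isolated vertex. Its bipartite components have even order.

The graph is therefore either connected and non-bipartite, or the disjoint union of a triangle and an edge. The incidence ranks are 5 and 4 in odd characteristic, and 4 and 3 in characteristic two. The capacity is thus $1/4$ in odd characteristic and $1/3$ in characteristic two.

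**Example 2.** Let $K=34$, $D=13$ and $L=1$, and use groups of sizes $13,8,5,3,2,1,1,1$. To sample $d$ out of $k$ points, take the group of size $d$ with probability $d/k$. Otherwise, take the complement, within the other $k-d$ points, of a sample of size $k-2d$.

The recursion passes through $(k,d)=(34,13),(21,8),(13,5),(8,3),(5,2)$, and ends by choosing one of the three singletons uniformly. Every point is chosen with probability $13/34$. Steps 1–3 with this sampler achieve rate at least $1/8$ over every field, with public coefficients. For the same parameters, the protocol of [1] achieves rate $1/10$ with secret coefficients.
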